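# Saturated Antennas in Max-Min Fair Zero Forcing Precoding

Claude

*Autonomous unpublished manuscript*

***Abstract*— We ask how many antennas transmit at full power when a zero forcing precoder is optimized for fairness under equal per-antenna power constraints. We answer this question for i.i.d. real ($\beta=1$) and complex ($\beta=2$) Gaussian channels with $N\to\infty$ antennas and $N-r$ users. The saturated fraction rises from zero to one along an explicit curve on the scale $r\asymp N^{2/3}$. Saturation of all the antennas has the sharp threshold $\beta r^3\sim N^2\ln N$, with a Poisson law in the critical window. For $N^{\epsilon}\le r=o(N^{2/3})$, the number of saturated antennas is asymptotic to $\sqrt{2\beta r^3\ln(N^2/r^3)}$, whereas the known lower bound is $r+1$. For $N^\epsilon\le r\le N^{2/3}\ln N$, we also show that the optimal generalized inverse asymptotically clips the power profile of the pseudo-inverse, and we compute its loss relative to a total power constraint.**

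***Index Terms*— Zero forcing precoding, generalized inverses, per-antenna constraints, random convex programs, phase transitions.**

## I. Introduction

A zero forcing (ZF) transmitter with $N$ antennas and $K$ users applies a generalized inverse of the channel matrix. Wiesel, Eldar and Shamai [1] showed that the pseudo-inverse is the best choice under a total power constraint, but can be improved upon when each antenna has its own limit. For the fairness criterion, they obtained the best inverse from a second order cone program. The improvement comes from the null space of the channel, of dimension $r=N-K$, which is used to move power away from overloaded antennas. It is natural to ask how far this process goes. How many amplifiers end up at their limit, and when do all of them?

The subsequent literature offers efficient algorithms [2], [3] and designs that impose a flat power profile for the sake of amplifier efficiency [4]. Less is known about the active constraints of the optimal design. Zhang [3, Lemma 3.2] proved that at least $r+1$ are active for the weighted sum-rate criterion. Cordova [5] studied peak power minimization over the null space and proved that the optimum is unique, by an argument that gives the same bound. In [5], [6], full equalization of the antenna powers is stated only conditionally, and is supported by a parameter count and by simulations. For Gaussian channels, these papers also estimate the peak-to-average ratio of the unoptimized precoder with $K$ fixed. To our knowledge, neither the number of saturated antennas nor the threshold for full saturation has been determined.

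We determine both for the fairness criterion in large i.i.d. Gaussian channels. The design has $Kr$ free coefficients, so a parameter count permits equalization already at $r=2$. In fact, the optimum leaves almost every amplifier below its limit as long as $r=o(N^{2/3})$. It saturates all of them only when $r$ reaches the order of $(N^2\ln N)^{1/3}$. For $N^\epsilon\le r\le N^{2/3}\ln N$, we also find the optimal power profile and its performance. For example, if $r\approx N^\gamma$ with $0<\gamma\le 2/3$, then the loss of the optimal inverse is asymptotically $\sqrt{1-3\gamma/2}$ times that of the pseudo-inverse.

The main obstacle is that the rows of the inverse of a nearly square matrix are dependent. We remove this dependence by representing the design as a minimax regression with conditionally independent samples. This is a finite dimensional use of the idea behind the ergodic decomposition of inverse Wishart matrices [7], [8]. We then construct an approximate primal-dual pair, and detect the active constraints by deleting them one at a time, as is standard for random convex programs [9], [10]. A related phenomenon, in which every constraint becomes active, is known for support vector machines [11], [12].

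Section II defines the problem and Section III develops the regression model. The power profile is derived in Section IV, and the saturated antennas are counted in Section V. Section VI tabulates the limits.

We write $(\cdot)^*$ for the conjugate transpose and $(\cdot)^\dagger$ for the pseudo-inverse. The norm $\|\cdot\|$ is Euclidean or spectral, $\|\cdot\|_F$ is the Frobenius norm, and $x_+=\max(x,0)$. A standard Gaussian array has i.i.d. zero mean, unit variance entries, which are real if $\beta=1$ and circular complex if $\beta=2$. The squared norm of such a vector of length $k$ is denoted by $\chi_k$. The real standard normal density and tail are $\phi$ and $Q$. The letter $c$ denotes positive absolute constants, and $\epsilon>0$ is arbitrary but fixed. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(N^{-D})$ for every $D$. Finally, $X=\tilde O(Y)$ means that $|X|\le N^\delta Y$ w.o.p. for every $\delta>0$. By the union bound, our estimates of this kind hold for all antennas simultaneously.

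## II. Problem formulation

Let the $K\times N$ channel $\mathbf H$ be standard Gaussian, with $2\le K<N$ and $r=N-K$. Unless stated otherwise, limits are taken as $N\to\infty$ along an arbitrary sequence $r=r(N)$. Following [1], the fair ZF design is

$$\begin{array}{ll}\max_{\mathbf T,\,q\ge0}& q\\ \text{s.t.}&\mathbf{HT}=\sqrt q\,\mathbf I;\quad [\mathbf{TT}^*]_{n,n}\le P/N,\ \ \forall n.\end{array}\tag{1}$$

Its solution is $\mathbf T=\sqrt{q_{\rm opt}}\,\mathbf G$, where $\mathbf G$ solves

$$\min_{\mathbf{HG}=\mathbf I}\ \max_n\,[\mathbf{GG}^*]_{n,n}.\tag{2}$$

This inverse is almost surely unique, as we recall below. Define

$$u_n=\frac{[\mathbf{GG}^*]_{n,n}}{\max_m[\mathbf{GG}^*]_{m,m}},\qquad \alpha_n=\frac{N[\mathbf H^\dagger\mathbf H^{\dagger*}]_{n,n}}{\|\mathbf H^\dagger\|_F^2}.\tag{3}$$

Thus, $u_n$ is the fraction of its budget that antenna $n$ uses, and $\alpha_n$ is its relative load under the pseudo-inverse. We call the antenna *saturated* if $u_n=1$, and denote the number of saturated antennas by $S$.

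The received power satisfies $q_{\rm pi}\le q_{\rm opt}\le q_{\rm tot}$ [1], where

$$q_{\rm tot}=P/\|\mathbf H^\dagger\|_F^2,\qquad q_{\rm pi}=q_{\rm tot}/\max_n\alpha_n.\tag{4}$$

The first value is optimal under a total power constraint. The second is attained by the pseudo-inverse in (1).

Our answers involve one scalar equation. The function $\psi(x)=\int_x^\infty Q(t)\,dt=\phi(x)-xQ(x)$ decreases from $\infty$ to $0$. Define $z$, $\sigma$ and $\theta$ by

$$\psi(z)=\frac{\sqrt{2\beta r^3}}{N},\qquad \sigma=\sqrt{\frac2{\beta r}},\qquad\theta=1+\sigma z.\tag{5}$$

Note that $\sigma\psi(z)/2=r/N$.

## III. Generalized inverses and minimax regression

### A. Deleting one constraint

Given vectors $\mathbf b_n$ of a common length and vectors $\mathbf v_n$ of length $r$, consider

$$\mu=\min_{\mathbf U}\max_{1\le n\le N}\|\mathbf b_n-\mathbf U\mathbf v_n\|^2.\tag{6}$$

Let $\hat{\mathbf U}$ be a minimizer. Let $\mu_n$ and $\mathbf U_n$ be the value and a minimizer when index $n$ is deleted, and put $\rho_n=\|\mathbf b_n-\mathbf U_n\mathbf v_n\|^2$.

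*Lemma 1:* Suppose that any $r$ of the $\mathbf v_n$ are linearly independent and that $\mu_n>0$ for all $n$. Then all these minimizers are unique, and

$$\|\mathbf b_n-\hat{\mathbf U}\mathbf v_n\|^2/\mu=\min(1,\rho_n/\mu_n),\tag{7}$$

$$\sum_{n:\,\rho_n>\mu_n}(1-\mu_n/\rho_n)\le4r+1.\tag{8}$$

*Proof:* The uniqueness argument is that of [5]. By optimality, there are weights $d_n\ge0$, supported on the active indices and summing to one, with $\sum_nd_n(\mathbf b_n-\hat{\mathbf U}\mathbf v_n)\mathbf v_n^*=\mathbf 0$. Put $\mathbf A=\sum_nd_n\mathbf v_n\mathbf v_n^*$. For every $\boldsymbol\Delta$,

$$\sum_nd_n\|\mathbf b_n-(\hat{\mathbf U}+\boldsymbol\Delta)\mathbf v_n\|^2=\mu+\mathrm{Tr}\{\boldsymbol\Delta\mathbf A\boldsymbol\Delta^*\}.\tag{9}$$

If at most $r$ weights were positive, interpolation could make the left side zero, contradicting $\mu>0$. Hence $\mathbf A\succ\mathbf 0$, and uniqueness follows. The same argument applies to the deleted problems.

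If $\rho_n\le\mu_n$, then $\mathbf U_n$ solves (6) and (7) holds. Suppose that $\rho_n>\mu_n$. If $n$ were inactive, $\hat{\mathbf U}$ would be a local, and hence global, minimizer of the deleted problem. This would give $\rho_n<\mu=\mu_n$, a contradiction. Thus (7) holds in both cases.

When $\rho_n>\mu_n$, we have $\rho_n\ge\mu\ge\mu_n$. For $\boldsymbol\Delta=\mathbf U_n-\hat{\mathbf U}$, the left side of (9) is at most $(1-d_n)\mu_n+d_n\rho_n$. Therefore,

$$\mu-\mu_n\le d_n\rho_n,\qquad \mathrm{Tr}\{\boldsymbol\Delta\mathbf A\boldsymbol\Delta^*\}\le d_n(\rho_n-\mu).$$

With $w_n=d_n\mathbf v_n^*\mathbf A^{-1}\mathbf v_n$, we obtain $(\sqrt{\rho_n}-\sqrt\mu)^2\le\|\boldsymbol\Delta\mathbf v_n\|^2\le w_n(\rho_n-\mu)$. It follows that $\rho_n-\mu\le w_n(\sqrt{\rho_n}+\sqrt\mu)^2\le4w_n\rho_n$. Thus $1-\mu_n/\rho_n\le4w_n+d_n$, and (8) follows from $\sum_nw_n=r$. ■

Problem (2) has the form (6), with $\mathbf b_n^*$ the rows of $\mathbf H^\dagger$ and $\mathbf v_n^*$ the rows of a null space basis. The hypotheses hold almost surely, since all the $K\times K$ minors of $\mathbf H$ are nonzero and $K\ge2$. However, these rows are dependent.

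### B. A model with independent rows

For $M\ge N$, let $\mathbf Z$, $\boldsymbol\Gamma$ and $\mathbf V$ be independent standard Gaussian matrices of sizes $M\times(M+r)$, $N\times M$ and $N\times r$. Set

$$\boldsymbol\Sigma=(\mathbf{ZZ}^*)^{-1},\qquad\boldsymbol\Lambda=\boldsymbol\Sigma/\mathrm{Tr}\{\boldsymbol\Sigma\},\qquad\mathbf B=\boldsymbol\Gamma\boldsymbol\Lambda^{1/2}.$$

From now on, $\mathbf b_n^*$ and $\mathbf v_n^*$ are the rows of $\mathbf B$ and $\mathbf V$. Given $\boldsymbol\Lambda$, they are all independent, and Lemma 1 applies almost surely. Let $\boldsymbol\Pi$ project onto the orthogonal complement of the range of $\mathbf V$. Denote the rows of the least squares residual $\boldsymbol\Pi\mathbf B$ by $\mathbf y_n^*$, and put $\bar y=\frac1N\sum_n\|\mathbf y_n\|^2$.

We need a standard property of Wishart matrices. If $\mathbf R$ has $m$ orthonormal rows and is independent of $\mathbf Z$, then conditionally on $\mathbf R$,

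$$\mathbf R\boldsymbol\Sigma\mathbf R^*\overset{d}=(\mathbf Z_m\mathbf Z_m^*)^{-1},\tag{10}$$

where $\mathbf Z_m$ is $m\times(m+r)$ standard Gaussian. To see this, rotate $\mathbf R$ to $[\mathbf I,\mathbf 0]$ and take a Schur complement.

*Proposition 1:* Fix $N$ and $K$. As $M\to\infty$, the law of

$$\Big(\big(\min(1,\rho_n/\mu_n)\big)_n,\ \big(\|\mathbf y_n\|^2/\bar y\big)_n,\ \mu/\bar y\Big)\tag{11}$$

converges in total variation to that of $\big((u_n)_n,(\alpha_n)_n,q_{\rm tot}/q_{\rm opt}\big)$.

*Proof:* Since (11) is invariant to scaling of $\mathbf B$, we may take $\mathbf B=\boldsymbol\Gamma\boldsymbol\Sigma^{1/2}/\sqrt M$. Choose a $K\times N$ matrix $\mathbf O$ uniformly subject to $\mathbf{OO}^*=\mathbf I$ and $\mathbf{OV}=\mathbf 0$. Then $\mathbf O$ is Haar distributed, and $\mathbf O\boldsymbol\Gamma$ is standard Gaussian and independent of $(\mathbf O,\mathbf Z)$. Using the polar decomposition $\mathbf O\boldsymbol\Gamma/\sqrt M=\mathbf W^{1/2}\mathbf R$, define

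$$\mathbf D=\mathbf{OBB}^*\mathbf O^*=\mathbf W^{1/2}(\mathbf R\boldsymbol\Sigma\mathbf R^*)\mathbf W^{1/2}.$$

By (10), the middle factor is independent of $\mathbf W$ and has the law of $(\mathbf{HH}^*)^{-1}$, which has a density. Moreover, $\mathbf W\to\mathbf I$ in probability. A density varies continuously in $L^1$ under invertible linear changes of variables, so $\mathbf D$ converges to $(\mathbf{HH}^*)^{-1}$ in total variation. Now $\mathbf D$ is independent of $\mathbf O$, and $\mathbf H$ is the product of $(\mathbf{HH}^*)^{1/2}$ and an independent Haar matrix. Hence $\tilde{\mathbf H}=\mathbf D^{-1/2}\mathbf O$ converges to $\mathbf H$ in total variation.

It remains to identify (11) with the corresponding quantities of $\tilde{\mathbf H}$. The matrix $\mathbf J=\tilde{\mathbf H}\mathbf B$ has orthonormal rows, and the residual matrices $\mathbf B-\mathbf{VU}^*$ are exactly the solutions of $\tilde{\mathbf H}\mathbf X=\mathbf J$. A solution $\mathbf X$ gives a right inverse $\mathbf{XJ}^*$ whose row norms are no larger. Conversely, a right inverse $\mathbf G$ gives a solution $\mathbf{GJ}$ with the same row norms. By uniqueness, $\mathbf B-\mathbf V\hat{\mathbf U}^*=\mathbf{GJ}$ for the optimal $\mathbf G$. Finally, $\tilde{\mathbf H}^\dagger\mathbf J=\mathbf O^*\mathbf{OB}=\boldsymbol\Pi\mathbf B$. The claim now follows from (7). ■

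We henceforth choose $M\ge N^2$ so large that the total variation distance is below $1/N$, and prove all our results in this model. In particular, antenna $n$ is saturated exactly when $\rho_n\ge\mu_n$.

### C. The spectrum of the model

We use two concentration bounds. For a fixed $\mathbf C\succeq\mathbf 0$ and a standard Gaussian vector $\mathbf g$, Bernstein's inequality [13] gives

$$\Pr\big\{|\mathbf g^*\mathbf{Cg}-\mathrm{Tr}\{\mathbf C\}|>c(\|\mathbf C\|_F\sqrt t+\|\mathbf C\|t)\big\}\le2e^{-t}.\tag{12}$$

Let $\mathbf Y$ be standard Gaussian with $m$ columns. Applying (12) on a $1/4$-net of the unit sphere shows that, with probability at least $1-2e^{-m}$,

$$\|\mathbf Y^*\mathbf{CY}-\mathrm{Tr}\{\mathbf C\}\mathbf I\|\le c(\|\mathbf C\|_F\sqrt m+\|\mathbf C\|m).\tag{13}$$

The next lemma shows that $\mathbf b_n$ has about $r$ effective coordinates, however large $M$ is. Write $a_n=\|\mathbf b_n\|^2$.

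*Lemma 2:* If $N^\epsilon\le r\le N$, then w.o.p.

$$\|\boldsymbol\Lambda\|\le c/r,\qquad|r\,\mathrm{Tr}\{\boldsymbol\Lambda^2\}-1|\le r^{-1/3}.\tag{14}$$

Given any such $\boldsymbol\Lambda$, we have $a_n=1+\tilde O(r^{-1/2})$ and, uniformly for $|x|\le\ln^2N$,

$$\Pr\{\pm(a_n-1)>\sigma x\}=Q(x)\big(1+O(r^{-1/4})\big).\tag{15}$$

*Proof:* See Appendix I. ■

Except in Section V-C and the proof of (14), we condition on a matrix $\boldsymbol\Lambda$ satisfying (14). All the estimates are uniform over such matrices.

## IV. The optimal power profile

We begin with the intuition behind (5). The loads $\alpha_n$ are approximately normal with standard deviation $\sigma$. Reducing one load by a small amount $2\ell$ uses about $\ell$ of the $r$ null space dimensions. The loads can therefore be clipped down to the level $\theta$ at which $\sum_n(\alpha_n-\theta)_+\approx2r$, and this is (5). The following theorem confirms this picture.

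*Theorem 1:* Let $\mathbf H$ be standard Gaussian and $N^\epsilon\le r\le N^{2/3}\ln N$. With probability tending to one,

$$\max_n|u_n-\min(1,\,1+\alpha_n-\theta)|\le r^{-3/5},\tag{16}$$

every antenna with $\alpha_n>\theta+r^{-3/5}$ is saturated, and

$$\left|\frac{q_{\rm tot}}{q_{\rm opt}}-1-\sigma\kappa(z)\right|\le r^{-2/3},\qquad\kappa(z)=\frac12\left(z+\psi(z)+\frac{Q(z)}{\psi(z)}\right).\tag{17}$$

The theorem follows from an approximate solution of (6). Define

$$\omega=\frac\sigma2\left(\frac{Q(z)}{\psi(z)}-z\right).$$

In the stated range, $-2\ln^{3/2}N\le z\le\sqrt{2\ln N}$. Consequently, $\theta-1$, $\omega$ and $r/N$ are all $\tilde O(r^{-1/2})$.

*Lemma 3:* For $N^\epsilon\le r\le N^{2/3}\ln N$ and all $n$,

$$\mu=\theta+\omega+\tilde O(r^{-3/4}),\qquad\mu_n=\theta+\omega+\tilde O(r^{-3/4}),\tag{18}$$

$$\rho_n=a_n+\omega+\tilde O(r^{-5/8}),\tag{19}$$

$$\|\mathbf y_n\|^2=a_n-r/N+\tilde O(r^{-3/4}).\tag{20}$$

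*Proof:* See Appendix II. ■

*Proof of Theorem 1:* By (12), the average of the $a_n$ is $1+\tilde O((Nr)^{-1/2})$. Thus (20) gives $\bar y=1-r/N+\tilde O(r^{-3/4})$ and $\alpha_n=a_n+\tilde O(r^{-3/4})$. By (18) and (19),

$$\rho_n/\mu_n=1+a_n-\theta+\tilde O(r^{-5/8}).\tag{21}$$

This proves the first two claims. The third follows from

$$\mu/\bar y=1+\sigma z+\omega+r/N+\tilde O(r^{-3/4})$$

and $r/N=\sigma\psi(z)/2$. ■

We can now measure how much of the gap between the bounds in (4) remains after the inverse is optimized.

*Corollary 1:* If $\ln r/\ln N\to\gamma\in(0,2/3]$ and $r\le N^{2/3}\ln N$, then in probability

$$\frac{q_{\rm tot}-q_{\rm opt}}{q_{\rm tot}-q_{\rm pi}}\to\sqrt{1-\frac{3\gamma}2}.$$

*Proof:* By (15), independence, and $\alpha_n=a_n+\tilde O(r^{-3/4})$, we have $\max_n\alpha_n-1\sim\sigma\sqrt{2\ln N}$ in probability. As $x\to\infty$,

$$\psi(x)\sim\phi(x)/x^2,\qquad Q(x)/\psi(x)=x+O(1).\tag{22}$$

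Together with $x+\psi(x)=\psi(-x)$, this gives $\kappa(z)=z_++O(1)$ and $z_+^2=(2-3\gamma+o(1))\ln N$. The claim follows from (4) and (17). ■

## V. The number of saturated antennas

We now state the main result. It covers every sequence $2\le K<N$.

*Theorem 2:* Let $\mathbf H$ be standard Gaussian and let $z$ be given by (5).

1. $S/N-Q(z)\to0$ in probability. If $r\ge N^\epsilon$, then also $S/(NQ(z))\to1$ in probability.
2. If $N^\epsilon\le r=o(N^{2/3})$, then in probability
$$\frac{S}{\sqrt{2\beta r^3\ln(N^2/r^3)}}\to1.$$
3. Suppose that
$$\tau_N=\frac{\beta r^3}{N^2}-\ln N+\frac12\ln\ln N\to\tau\in[-\infty,\infty],$$
and put $\lambda=e^{-\tau}/(2\sqrt\pi)$. Then $\Pr\{S=N\}\to e^{-\lambda}$. For finite $\tau$, the number $N-S$ converges in distribution to a Poisson variable with mean $\lambda$.

By passing to subsequences, it suffices to prove the theorem in each of the following three ranges.

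### A. The range $N^\epsilon\le r\le N^{2/3}\ln N$

Let $S_\pm$ count the indices with $a_n>\theta\mp r^{-3/5}$. By (21), $S_-\le S\le S_+$ w.o.p. Both bounds are binomial. Since $(1+|z|)r^{-3/5}/\sigma\to0$, (15) shows that their success probabilities are $(1+o(1))Q(z)$ and their failure probabilities are $(1+o(1))Q(-z)$.

We have $Q(z)\ge c\min(1,\psi(z))$, so $NQ(z)\to\infty$. Chebyshev's inequality proves part 1. In part 2, $z\to\infty$, and (22) gives $z^2\sim\ln(N^2/r^3)$ and $NQ(z)\sim z\sqrt{2\beta r^3}$, as required.

For part 3, first let $\tau$ be finite. Then $\psi(z)\sim\sqrt{2\ln N}$, and the identity $-z=\psi(z)-\psi(-z)$ gives $z^2/2=\beta r^3/N^2+o(1)$. Therefore,

$$NQ(-z)\sim\frac{Ne^{-\beta r^3/N^2}}{\sqrt{2\pi}\sqrt{2\ln N}}\to\lambda.$$

Both $N-S_+$ and $N-S_-$ have the asserted Poisson limit, and so does $N-S$. For fixed $N$, the quantity $NQ(-z)$ is decreasing in $\tau_N$. It therefore tends to $0$ if $\tau=\infty$ and to $\infty$ if $\tau=-\infty$, which settles these two cases.

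### B. The range $r>N^{2/3}\ln N$

Here $Q(z)\to1$ and $\tau_N\to\infty$, so it suffices to show that $\Pr\{S=N\}\to1$. By (12) and (14), we can choose $t=c\sqrt{\ln N/r}$ such that $\Pr\{|a_n-1|>t\}\le N^{-2}$. In this range, $t=o(r/N)$.

The variable $h_n=1-[\boldsymbol\Pi]_{n,n}$ has the law of $\chi_r/(\chi_r+\chi_K)$, with $\chi_r$ and $\chi_K$ independent. Hence, whenever $r\ge N^\epsilon$,

$$h_n=\frac rN\big(1+\tilde O(r^{-1/2})\big).\tag{23}$$

Given $\mathbf V$, the vector $\mathbf y_n$ is Gaussian with covariance $(1-h_n)\boldsymbol\Lambda$. The least squares solution is a candidate in (6), so with probability tending to one,

$$\max_n\mu_n\le\mu\le\max_n\|\mathbf y_n\|^2\le(1+t)\left(1-\frac r{2N}\right)<1-t.$$

Given the other rows, $\mathbf b_n-\mathbf U_n\mathbf v_n$ is zero mean Gaussian with covariance $\boldsymbol\Lambda+\mathbf U_n\mathbf U_n^*\succeq\boldsymbol\Lambda$. Thus $\rho_n$ stochastically dominates $a_n$, and $\Pr\{\rho_n<1-t\}\le N^{-2}$. By the union bound, $\rho_n>\mu_n$ for all $n$ with probability tending to one.

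### C. The range $r\le N^{1/4}$

Here $Q(z)\to0$ and $\tau_N\to-\infty$. The claims that assume $r\ge N^\epsilon$ were proved in Section V-A, so it suffices to show that $S/N\to0$.

Put $r'=\lceil N^{1/4}\rceil$. Append $r'-r$ independent Gaussian columns to $\mathbf Z$, and define $\boldsymbol\Sigma'$ and $\boldsymbol\Lambda'$ from the enlarged matrix. Then $\mathbf 0\preceq\boldsymbol\Sigma-\boldsymbol\Sigma'\preceq\boldsymbol\Sigma$, and this difference has rank at most $r'$. By Lemma 2, $\|\boldsymbol\Lambda'\|\ge\mathrm{Tr}\{\boldsymbol\Lambda'^2\}\ge1/(2r')$ w.o.p. On this event,

$$\mathrm{Tr}\{\boldsymbol\Sigma\}\le r'\|\boldsymbol\Sigma\|+\mathrm{Tr}\{\boldsymbol\Sigma'\}\le3r'\|\boldsymbol\Sigma\|.$$

We may therefore condition on a matrix $\boldsymbol\Lambda$ with $3r'\|\boldsymbol\Lambda\|\ge1$. Then $\mathbf C=\boldsymbol\Lambda+\mathbf U_1\mathbf U_1^*$ satisfies $\mathrm{Tr}\{\mathbf C\}\le4r'\|\mathbf C\|$.

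Given the other rows, $\rho_1$ has mean $\mathrm{Tr}\{\mathbf C\}$ and is the sum of $\|\mathbf C\|\chi_1$ and an independent variable. An interval of length $s$ has probability at most $\sqrt s$ under the law of $\chi_1$. Let $\delta,L>0$. If antenna 1 is saturated, then at least one of the following holds:

$$1-\mu_1/\rho_1>\delta,\qquad\rho_1>L\,\mathrm{Tr}\{\mathbf C\},\qquad0\le\rho_1-\mu_1\le\delta L\,\mathrm{Tr}\{\mathbf C\}.$$

We bound the first event by (8), exchangeability and Markov's inequality, the second by Markov's inequality, and the third by the interval estimate. This gives

$$\frac{E\{S\}}N\le\frac{4r+1}{N\delta}+\frac1L+\sqrt{4r'\delta L}.$$

The right side tends to zero for $\delta=N^{-1/2}$ and $L=N^{1/8}$. This completes the proof of Theorem 2. ■

## VI. Numerical values

The table evaluates the limits in Theorems 1 and 2 for complex channels. The entries come from the formulas, not from simulations.

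| $\lim r/N^{2/3}$ | 0.026 | 0.120 | 0.341 | 0.664 | 1.003 |
|---|---|---|---|---|---|
| Clipping parameter $z$ | 2 | 1 | 0 | −1 | −2 |
| Saturated fraction $Q(z)$ | 0.023 | 0.159 | 0.500 | 0.841 | 0.977 |
| $\lim\sqrt r\,(q_{\rm tot}/q_{\rm opt}-1)$ | 2.34 | 1.49 | 0.83 | 0.43 | 0.25 |

For the pseudo-inverse, the quantity in the last row grows as $\sqrt{2\ln N}$ in every column.

## VII. Conclusion

In large i.i.d. Gaussian channels, the fraction of amplifiers that the fair ZF precoder drives to their limit is governed by $r^3/N^2$. All of them are saturated once this ratio passes $\beta^{-1}\ln N$. In particular, the optimal profile is exactly flat with probability tending to one whenever $K/N$ stays bounded away from one.

Several questions remain. We have not treated the throughput criterion, whose unequal user gains break the rotational invariance used in Proposition 1. Correlated channels raise a similar difficulty. When $r$ grows more slowly than every power of $N$, we have shown that $S=o(N)$ but have not found its order.

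## Appendix I: Proof of Lemma 2

By (10), $[\boldsymbol\Sigma]_{1,1}\overset d=1/\chi_{r+1}$. Let $\mathbf w^*$ be the first row of $\mathbf Z$, and let $\mathbf Z_-$ contain the other rows. By block inversion, the first column of $\boldsymbol\Sigma$ has squared norm $[\boldsymbol\Sigma]_{1,1}^2(1+\|\mathbf f\|^2)$, where $\mathbf f=(\mathbf Z_-\mathbf Z_-^*)^{-1}\mathbf Z_-\mathbf w$. Given $\mathbf Z_-$, the vector $\mathbf f$ is Gaussian with covariance $(\mathbf Z_-\mathbf Z_-^*)^{-1}$. Applying (10) to $\mathbf Z_-$ gives $\|\mathbf f\|^2\overset d=\chi_{M-1}/\chi_{r+2}$.

As $k\to\infty$, both $\chi_k/k$ and $k/\chi_k$ equal $1+O(k^{-1/2})$ in every fixed $L^p$. We apply Hölder's inequality to each column and Minkowski's inequality to the average over the columns. Since $M\ge r^2$, this yields

$$\frac rM\mathrm{Tr}\{\boldsymbol\Sigma\}=1+O(r^{-1/2}),\qquad\frac{r^3}{M^2}\mathrm{Tr}\{\boldsymbol\Sigma^2\}=1+O(r^{-1/2})$$

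in every fixed $L^p$. Markov's inequality with large $p$ proves the second bound in (14). It also gives $\mathrm{Tr}\{\boldsymbol\Sigma\}\ge M/(2r)$ w.o.p.

Next, let $\mathbf R$ be an independent Haar matrix with $m=\lfloor c_0r\rfloor$ orthonormal rows. If the constant $c_0$ is small enough, (10) and (13) give $\|\mathbf R\boldsymbol\Sigma\mathbf R^*\|\le2/r$ w.o.p. For a leading unit eigenvector $\mathbf e$ of $\boldsymbol\Sigma$, we have $\|\mathbf R\boldsymbol\Sigma\mathbf R^*\|\ge\|\boldsymbol\Sigma\|\|\mathbf{Re}\|^2$. The last factor has the law of $\chi_m/(\chi_m+\chi_{M-m})$ and exceeds $m/(2M)$ w.o.p. Hence $\|\boldsymbol\Lambda\|\le8/m$, which completes (14).

Now fix $\boldsymbol\Lambda$. The estimate $a_n=1+\tilde O(r^{-1/2})$ follows from (12). For (15), we use the Cramér-type theorem of Statulevičius [14], [15]. It states that if $X$ has zero mean, unit variance, and cumulants of order $k\ge3$ bounded in modulus by $k!/\Delta^{k-2}$, then for large $\Delta$ and $0\le x\le\Delta^{1/3}$,

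$$\Pr\{X\ge x\}=Q(x)\big(1+O((1+x^3)/\Delta)\big),$$

with an absolute implied constant.

The $k$'th cumulant of $a_n$ is $(k-1)!\,(2/\beta)^{k-1}\mathrm{Tr}\{\boldsymbol\Lambda^k\}$. By (14), its variance is $\sigma^2(1+O(r^{-1/3}))$, and the standardized versions of $\pm a_n$ satisfy the hypothesis with $\Delta=c\sqrt r$. Replacing the standard deviation by $\sigma$ changes the normal tail by a factor $1+O(r^{-1/3}\ln^4N)$. This proves (15) for $x\ge0$, and taking complements gives $x<0$. ■

## Appendix II: Proof of Lemma 3

We use the dual weights and the primal candidate

$$\ell_n=\frac12(a_n-\theta)_+,\qquad\mathbf U_0=\frac1r\sum_n\ell_n\mathbf b_n\mathbf v_n^*.$$

*Step 1: The weights.* The $\ell_n$ are i.i.d., independent of $\mathbf V$, and $\tilde O(r^{-1/2})$. We compute their moments by integrating (15). By (12), the range $x>\ln^2N$ contributes less than any power of $1/N$. Since $2\int_z^\infty(x-z)Q(x)\,dx=Q(z)-z\psi(z)$, we obtain

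$$NE\{\ell_n\}=r\big(1+O(r^{-1/4})\big),\qquad NE\{\ell_n^2\}=r\omega\big(1+O(r^{-1/4})\big).$$

Truncate $\ell_n$ at $N^\delta r^{-1/2}$, which has a negligible effect by (12). Bernstein's inequality then bounds the deviations of $\sum_n\ell_n$ and $\sum_n\ell_n^2$ from their means by $\tilde O(r^{1/4})$ and $\tilde O(r^{-1/4})$, respectively. Thus,

$$\sum_n\ell_n=r+\tilde O(r^{3/4}),\qquad\sum_n\ell_n^2=r\omega+\tilde O(r^{1/4})=\tilde O(r^{1/2}).\tag{24}$$

Let $\mathbf A_0=\sum_n\ell_n\mathbf v_n\mathbf v_n^*$. Applying (13) with $\mathbf C=\mathrm{diag}\{\ell_n\}$ gives

$$\|\mathbf A_0-r\mathbf I\|=\tilde O(r^{3/4}).\tag{25}$$

*Step 2: The size of the candidate.* Put $\mathbf F=\sum_n\ell_n^2\mathbf b_n\mathbf b_n^*$. By (24), $\mathrm{Tr}\{\mathbf F\}=r\omega+\tilde O(r^{1/4})$. For $n\ne m$, conditioning on $\mathbf b_m$ and using (14) gives $\mathbf b_n^*\mathbf b_m=\tilde O(r^{-1/2})$. Hence

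$$\|\mathbf F\|_F^2=\sum_{n,m}\ell_n^2\ell_m^2|\mathbf b_n^*\mathbf b_m|^2=\tilde O(1).$$

Given $\mathbf B$, the $r$ columns of $\mathbf U_0$ are independent Gaussian vectors with covariance $\mathbf F/r^2$. By (12) and (13),

$$\|\mathbf U_0\|_F^2=\omega+\tilde O(r^{-3/4}),\qquad\|\mathbf U_0\|=\tilde O(r^{-1/2}).\tag{26}$$

In particular, $\|\mathbf U_0^*\mathbf U_0\|_F\le\|\mathbf U_0\|\|\mathbf U_0\|_F=\tilde O(r^{-3/4})$.

*Step 3: The residuals of the candidate.* Suppose that $\mathbf U$ is independent of $(\mathbf b_n,\mathbf v_n)$, with $\|\mathbf U\|_F^2=\tilde O(r^{-1/2})$ and $\|\mathbf U^*\mathbf U\|_F=\tilde O(r^{-3/4})$. Then

$$\|\mathbf U\mathbf v_n\|^2=\|\mathbf U\|_F^2+\tilde O(r^{-3/4}),\qquad\mathbf b_n^*\mathbf U\mathbf v_n=\tilde O(r^{-3/4}).\tag{27}$$

The first estimate is (12). The second holds because, given $\mathbf U$ and $\mathbf v_n$, the variable is Gaussian with variance at most $\|\boldsymbol\Lambda\|\|\mathbf U\mathbf v_n\|^2$.

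The matrix $\mathbf U'=\mathbf U_0-\ell_n\mathbf b_n\mathbf v_n^*/r$ is independent of row $n$. It differs from $\mathbf U_0$ by $\tilde O(1/r)$ in Frobenius norm, so it satisfies (26) and (27). The residual $\mathbf x_n=\mathbf b_n-\mathbf U_0\mathbf v_n$ equals

$$\mathbf x_n=\big(1-\ell_n\|\mathbf v_n\|^2/r\big)\mathbf b_n-\mathbf U'\mathbf v_n.$$

Since $\|\mathbf v_n\|^2/r=1+\tilde O(r^{-1/2})$, the first term has squared norm $a_n-2\ell_n+\tilde O(1/r)$. Therefore,

$$\|\mathbf x_n\|^2=\min(a_n,\theta)+\omega+\tilde O(r^{-3/4}).\tag{28}$$

This proves the upper bounds in (18).

*Step 4: Duality.* Put $\boldsymbol\Delta=\hat{\mathbf U}-\mathbf U_0$ and

$$\boldsymbol\Xi=\sum_n\ell_n\mathbf x_n\mathbf v_n^*=\mathbf U_0(r\mathbf I-\mathbf A_0).$$

By (25) and (26), $\|\boldsymbol\Xi\|_F=\tilde O(r^{1/2})$, and $\mathbf A_0\succeq\frac r2\mathbf I$ w.o.p. Consequently,

$$\begin{aligned}\mu\sum_n\ell_n&\ge\sum_n\ell_n\|\mathbf x_n-\boldsymbol\Delta\mathbf v_n\|^2\\&\ge\sum_n\ell_n\|\mathbf x_n\|^2-2\|\boldsymbol\Xi\|_F\|\boldsymbol\Delta\|_F+\frac r2\|\boldsymbol\Delta\|_F^2\\&\ge(\theta+\omega)\sum_n\ell_n-\tilde O(r^{1/4})+\frac r4\|\boldsymbol\Delta\|_F^2.\end{aligned}\tag{29}$$

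The last line uses (28), the fact that $\ell_n>0$ only if $a_n>\theta$, and $2\|\boldsymbol\Xi\|_F\|\boldsymbol\Delta\|_F\le\frac r4\|\boldsymbol\Delta\|_F^2+\frac4r\|\boldsymbol\Xi\|_F^2$. Combined with the upper bound on $\mu$, this proves (18) for $\mu$ and gives $\|\boldsymbol\Delta\|_F^2=\tilde O(r^{-3/4})$.

Now keep $\mathbf U_0$ fixed and delete index $n$ from the sums in (29). The total weight, $\boldsymbol\Xi$ and $\mathbf A_0$ change by $\tilde O(r^{-1/2})$, $\tilde O(1)$ and $\tilde O(r^{1/2})$ in norm, respectively. The same argument therefore proves (18) for $\mu_n$, together with

$$\|\mathbf U_n-\mathbf U_0\|_F^2=\tilde O(r^{-3/4}).\tag{30}$$

*Step 5: The deleted row.* By (26) and (30), $\|\mathbf U_n\|_F^2=\omega+\tilde O(r^{-5/8})$, and

$$\|\mathbf U_n^*\mathbf U_n\|_F\le\|\mathbf U_0^*\mathbf U_0\|_F+2\|\mathbf U_0\|\|\mathbf U_n-\mathbf U_0\|_F+\|\mathbf U_n-\mathbf U_0\|_F^2=\tilde O(r^{-3/4}).$$

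Since $\mathbf U_n$ is independent of row $n$, (27) applies to it. Expanding $\rho_n=\|\mathbf b_n-\mathbf U_n\mathbf v_n\|^2$ gives (19).

*Step 6: Least squares.* Because $\boldsymbol\Pi$ is a projection, $\sum_{m\ne n}|[\boldsymbol\Pi]_{n,m}|^2=h_n(1-h_n)$. Given $\mathbf V$, we can thus write

$$\mathbf y_n=(1-h_n)\mathbf b_n+\sqrt{h_n(1-h_n)}\,\mathbf b',$$

where $\mathbf b'$ is an independent copy of $\mathbf b_n$. We have $\|\mathbf b'\|^2=1+\tilde O(r^{-1/2})$ and $\mathbf b_n^*\mathbf b'=\tilde O(r^{-1/2})$. By (23), $h_n=r/N+\tilde O(1/r)=\tilde O(r^{-1/2})$. Expanding the square gives $\|\mathbf y_n\|^2=a_n-h_n+\tilde O(r^{-3/4})$, which proves (20). ■
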